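# Linear Arrow-Debreu Markets with an Infinite Horizon: Bounded Foresight, an Approximation Scheme, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Arrow-Debreu markets with infinitely many overlapping generations. There are $m$ goods per date. Each generation has at most $n$ agents, lives for two dates and is irreducible. Utilities and endowments are integral, with utilities at most $U$ and supplies at most $W$. We give an online algorithm that maintains an $\varepsilon$-equilibrium forever, looks $O(m\log(2UW)/\varepsilon)$ generations ahead, and spends time $\mathrm{poly}(n,m,\log(2UW),1/\varepsilon)$ per date. This foresight is optimal up to a constant factor when $m\ge4$, $\varepsilon\le 1/100$, $W\ge 3/\varepsilon$ and $U\le W^{O(1)}$. A foresight bound also holds for gross substitutes demands with a uniform boundary condition. For stationary linear markets we obtain a fully polynomial approximation scheme. If $\varepsilon$ is written in binary, computing the prices of the first date is complete for polynomial space. Comparing two exact equilibrium prices of the first date is undecidable.

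## 1 Introduction

An infinite-horizon linear Arrow-Debreu market has, for every date $t=0,1,2,\dots$, a set $G_t$ of $m$ divisible goods and a *generation* $B_t$ of at most $n$ agents. The agents of $B_t$ own and consume only goods in $G_t\cup G_{t+1}$. Agent $i$ owns $w_{ij}$ units of good $j$ and has utility $u_{ij}$ per unit of it. She *likes* $j$ if $u_{ij}>0$. The supply of $j$ is $s_j=\sum_i w_{ij}$. This is Samuelson's overlapping generations model [15], with linear utilities and without fiat money.

Let $0\le\varepsilon\le1$, and write $\alpha\approx\beta$ if $\alpha$ and $\beta$ differ by a factor of at most $1+\varepsilon$. Positive prices $p$ and an allocation $x\ge 0$ form an *$\varepsilon$-equilibrium* if:

a) $\sum_i x_{ij}\approx s_j$ for every good $j$ (every market nearly clears);

b) $p\cdot x_i\approx p\cdot w_i$ for every agent $i$ (every budget nearly balances);

c) $x_{ij}>0$ implies $u_{ij}/p_j\approx\max_\ell u_{i\ell}/p_\ell$ (every purchase has nearly the best bang-per-buck).

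An *equilibrium* is a $0$-equilibrium. The errors are relative, and the same bound must hold at all dates.

We assume that the data are non-negative integers with $u_{ij}\le U$ and $s_j\le W$, where $U$ and $W$ are known, and that every agent owns some good and likes some good. We also assume that every generation is *irreducible*: the digraph on $G_t\cup G_{t+1}$ with an arc $j\to\ell$ whenever an agent of $B_t$ owns $j$ and likes $\ell$ is strongly connected. This holds, for example, if all utilities and endowments within a lifetime are positive. All markets in this paper, including the hard instances, satisfy these assumptions. A market is *stationary* if $B_1,B_2,\dots$ are time shifts of one another. It is then specified by $B_0$ and $B_1$.

An algorithm reports, for each $t$, the bundles of $B_t$ and the prices of $G_t\cup G_{t+1}$. Prices are reported up to a common factor, since absolute prices may need $\Omega(t)$ bits. The algorithm has *foresight $H$* if this report depends only on generations before $B_{t+H}$.

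Finite linear markets are well understood. Jain [10] gave a polynomial algorithm, Duan and Mehlhorn [6] a combinatorial one, and Garg and Végh [9] a strongly polynomial one. Chaudhury and Mehlhorn [3] treated general endowments combinatorially and constructed a hard instance $I_n$, which is our starting point. In $I_n$, agent $i$ owns good $i$, and the positive utilities are $u_{11}=u_{12}=U$, $u_{i,i-1}=U$ for $2\le i\le n$, and $u_{i,i+1}=1$ for $2\le i<n$.

The prices $p_i=U^{-\lceil i/2\rceil}$ clear $I_n$ for every $n$, even or odd. To see this, let $\phi_i=p_{i+1}-p_{i+2}+\dots\pm p_n\ge0$, let agents $i$ and $i+1$ pay each other $\phi_i$, and let agent $1$ spend $\phi_0$ on her own good. So $p_{n-1}/p_n$ is $1$ for even $n$ and $U$ for odd $n$. This ratio is the same in all equilibria, because equilibrium utilities are unique [7]. Read from its cheap end, $I_n$ is therefore a periodic market whose first prices depend on the parity of an arbitrarily distant horizon. We ask how much of the future one must know to clear such a market, and how much computation is needed.

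For overlapping generations, existence of equilibria is classically proved by taking limits of truncations [2, 18]; see [5] for a recent version. Kehoe, Levine, Mas-Colell and Woodford [11] proved determinacy and convergence to steady states in stationary economies with gross substitutes. Kubler and Polemarchakis [12] proved that stationary approximate equilibria exist. Numerical work usually truncates the horizon and imposes a steady state at its end [1]. We know of no earlier worst-case polynomial bound on the horizon or the running time, and of no hardness result for linear utilities.

**Our Contribution:** We answer both questions.

- Foresight $O(m\log(2UW)/\varepsilon)$ and polynomial time per date suffice for an $\varepsilon$-equilibrium, with no stationarity assumption (Theorem 6). For stationary markets this is a fully polynomial approximation scheme (Corollary 7). The foresight argument extends to gross substitutes demands with a uniform boundary condition (Theorem 8).
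- Foresight $\Omega(m\log W/\varepsilon)$ is necessary for $m\ge4$, $\varepsilon\le1/100$ and $W\ge3/\varepsilon$ (Theorem 9).
- For stationary markets and binary $\varepsilon$, finding the date-$0$ prices of an $\varepsilon$-equilibrium is PSPACE-hard and can be done in polynomial space (Theorem 13). So the dependence on $1/\varepsilon$ cannot be made polylogarithmic unless P = PSPACE. Even approximating an exact date-$0$ price ratio within a fixed constant factor is PSPACE-hard.
- Comparing two exact date-$0$ prices of a stationary market is undecidable (Theorem 14).

The main new step joins the equilibria of two adjacent finite markets, although their prices at the common date may disagree by exponential factors. Several tools are borrowed. The price bound adapts one from [3]. Comparing two price vectors on the set where one is larger is a standard gross substitutes argument, used for instance in [9]. Ascending auctions for markets appear in [8], and our moving target is the familiar discounting device for monotone homogeneous maps. Prices encode computation in [4], for non-linear utilities. Orlin [14] showed that periodic versions of many NP-complete problems are PSPACE-complete; here the finite problem is in P.

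## 2 Determining approximate equilibrium prices with bounded foresight

We may assume that $1/\varepsilon$ is a positive integer. Set
$$R=(5UW)^{2m},\qquad r=\lceil\log_2R\rceil,\qquad L=160r/\varepsilon,\qquad \tau=\varepsilon\,2^{-100r},$$
$$\sigma=80\lceil\log_2(2/\tau)\rceil/\varepsilon,\qquad N=2(\sigma+1)L,\qquad \delta=N\ln\Big(1+\frac{\varepsilon}{20N}\Big).$$
Then $e^{\delta/N}$ is rational, and
$$\varepsilon/40\le\delta\le\varepsilon/20,\qquad 4\ln R\le\delta L\le 8r,\qquad (2/\tau)^{2/\sigma}\le e^\delta. \tag{1}$$

### 2.1 The Algorithm

The terms used in Algorithm 1 are defined below it.

> **Algorithm 1**
> 1. Cut the generations into blocks and compute the anchor of each block.
> 2. For each seam:
>    - Set $\xi_j\gets-4$ for all $j\in J$.
>    - While some $j\in J$ has $D_j(\xi)>e^{\delta\xi_j}$, increase $\xi_j$ by $1/N$ for the first such $j$.
>    - Output the prices and bundles given by $\xi$.

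**Blocks and Anchors:** A *block* consists of $2L+1$ consecutive generations. We view it as a finite market whose supply is what its own agents own. Its digraph is strongly connected. Such a market has a rational equilibrium with positive prices, computable in polynomial time [10, 3]. We compute one and call it the *anchor*. We write $a^t$ for the prices of $G_t\cup G_{t+1}$ in the anchor of the block containing $B_t$.

**Smoothed Demand:** Let $\hat y_{ij}$ be the fraction of her income that agent $i$ spends on $j$ in the anchor. At prices $\pi$ we let her spend the fraction
$$y_{ij}(\pi)=\Big(\mu\,(\hat y_{ij}+\tau)\,(u_{ij}/\pi_j)^\sigma-\tau\Big)^+ ,$$
where $\alpha^+=\max(\alpha,0)$ and $\mu$ makes the fractions sum to one. The sum is piecewise linear in $\mu$ and strictly increasing once it is positive. So $\mu$ is unique, easy to compute, and continuous in $\pi$. Her bundle is $x_{ij}(\pi)=y_{ij}(\pi)\,(\pi\cdot w_i)/\pi_j$. Let $d^t(\pi)$ and $w^t$ be the total demand and the total endowment of $B_t$.

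**Seams and Personal Prices:** Adjacent blocks share one date, their *seam*. While working on a seam we renumber time so that it is date $0$. The middle generations of the two blocks are then $B_{-L-1}$ and $B_L$. Scale each of the two anchors so that its cheapest good in $G_0$ has price one. Let $J=G_{-L}\cup\dots\cup G_L$, and let
$$\lambda_t=L-t\quad(0\le t\le L),\qquad \lambda_t=L+1+t\quad(-L-1\le t<0).$$
A vector $\xi\in\mathbb R^J$ gives generation $B_t$ the *personal prices*
$$\pi^t_j=\begin{cases}e^{\delta L\xi_j}& j\in G_0,\\ a^t_j\,e^{\delta\lambda_t\xi_j}&j\notin G_0.\end{cases}$$
The middle generations have $\lambda_t=0$, and for them $\pi^t=a^t$ on both dates. The two personal prices of a good $j\in J$ differ by a factor of at most $e^{\delta|\xi_j|}$, and they agree if $j\in G_0$. The *relative demand* for $j\in G_t\subseteq J$ is
$$D_j(\xi)=\big(d^{t-1}_j(\pi^{t-1})+d^t_j(\pi^t)\big)/s_j .$$

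**Output:** Agent $i\in B_t$ receives $x_i(\pi^t)$, and good $j\in G_t\subseteq J$ gets price $\pi^t_j$. We multiply all prices of a seam, including its anchors, by the factor that returns the left anchor to its scale at the previous seam. The first $L+1$ dates and generations of the market keep their anchor prices and bundles. Every later date lies in the set $J$ of exactly one seam.

### 2.2 Analysis of the Algorithm

The anchors together clear every market, but they quote two price vectors at each seam. Passing gradually from one to the other changes which goods have the best bang-per-buck. It also creates budget errors, and a small error at an expensive date can exceed the value of all goods at a cheap date. We therefore first prove that a good vector $\xi^*$ exists, by an argument in which money is conserved exactly. We then show that the auction stays near $\xi^*$, by an argument that never adds up errors.

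#### 2.2.1 An Upper Bound on Price Ratios

**Lemma 1.** *Let $\pi$ be positive prices on $G_t\cup G_{t+1}$. Suppose that every agent of $B_t$ spends at least half of her income, and buys only goods with at least half of her best bang-per-buck. If $\pi_k>R\pi_\ell$, then $B_t$ buys more than $2W$ units of some good $j$ with $\pi_j<\pi_k$.*

*Proof.* Suppose not. Number the goods by increasing price, with $k$ first among the goods of its price. Let $h<k$. By irreducibility, some agent owns a good above $h$ and likes a good in $\{1,\dots,h\}$. Her income is at least $\pi_{h+1}$. If she buys a good above $h$, then $\pi_{h+1}\le2U\pi_h$. Otherwise $\pi_{h+1}/2\le2W(\pi_1+\dots+\pi_h)$. In both cases adding $\pi_{h+1}$ multiplies the partial sum by at most $5UW$. Hence $\pi_k\le R\pi_1$, a contradiction. ∎

In particular, in an anchor and in any $\varepsilon$-equilibrium, the prices of $G_t\cup G_{t+1}$ differ by a factor of at most $R$.

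#### 2.2.2 Properties of the Smoothed Demand

We call non-negative demand functions $d^t$ *$R$-regular* if they satisfy the following conditions.

- **(D1)** $d^t$ is continuous, invariant under scaling of $\pi$, and $\pi\cdot d^t(\pi)=\pi\cdot w^t$.
- **(D2)** If $\pi\le\pi'$ and $\pi_j=\pi'_j$, then $d^t_j(\pi)\le d^t_j(\pi')$.
- **(D3)** If $\pi_k>R\pi_\ell$, then $d^t_j(\pi)>2s_j$ for some $j$ with $\pi_j<\pi_k$.

Condition (D2) is weak gross substitutability. Condition (D3) quantifies the usual boundary condition that demand explodes when a relative price tends to zero.

**Lemma 2.** *The smoothed demands are $R$-regular. Moreover, for $i\in B_t$:*

1. *$x_i(a^t)$ is her bundle in the anchor.*
2. *If $x_{ij}(\pi)>0$, then $u_{ij}/\pi_j\ge e^{-\delta}u_{i\ell}/\pi_\ell$ for all $\ell$.*
3. *If $\pi'$ arises from $\pi$ by multiplying $\pi_j$ by $e^\gamma\ge1$, then $x_{ij}(\pi')\ge e^{-(\sigma+1)\gamma}x_{ij}(\pi)-\tau(\pi\cdot w_i)/\pi_j$.*

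*Proof.* For 1, take $\mu=(\max_\ell u_{i\ell}/a^t_\ell)^{-\sigma}$. A best good gets the fraction $\hat y_{ij}$. Any other good has $\hat y_{ij}=0$ and gets zero.

For 2, $y_{ij}>0$ gives $\mu(u_{ij}/\pi_j)^\sigma\ge\tau/2$, and $y_{i\ell}\le1$ gives $\mu(u_{i\ell}/\pi_\ell)^\sigma\le2/\tau$. Now use (1).

Raising prices lowers neither $\mu$ nor the income. This gives (D2). It also gives $y_{ij}(\pi')\ge e^{-\sigma\gamma}y_{ij}(\pi)-\tau$, and hence 3. Condition (D1) is immediate, and (D3) follows from 2 and Lemma 1. ∎

Adding a constant to all coordinates of $\xi$ only scales each $\pi^t$. So (D1) and (D2) imply:
$$\text{if $j$ maximizes $\xi_j-\xi'_j$ over $J$, then } D_j(\xi)\le D_j(\xi'). \tag{2}$$

Let $Z^t(\pi)=d^t(\pi)-w^t$ be the excess demand of $B_t$.

**Lemma 3.** *Let $S\subseteq G_t\cup G_{t+1}$, and let $\pi,a$ be price vectors with $\pi_j\ge a_j$ on $S$ and $\pi_j\le a_j$ outside $S$. Then*
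$$\sum_{j\in S}\pi_jZ^t_j(\pi)\le\sum_{j\in S}a_jZ^t_j(a).$$

*Proof.* Let $v$ be the coordinatewise maximum of $\pi$ and $a$. Using (D2) and (D1) alternately,
$$\sum_{j\in S}\pi_jZ^t_j(\pi)\le\sum_{j\in S}v_jZ^t_j(v)=-\sum_{j\notin S}a_jZ^t_j(v)\le-\sum_{j\notin S}a_jZ^t_j(a)=\sum_{j\in S}a_jZ^t_j(a).\qquad∎$$

#### 2.2.3 Every Seam Can Be Closed

**Lemma 4.** *Suppose that the demands are $R$-regular, that each anchor clears its block under these demands, that $e^\delta\le2$, and that $\delta L\ge4\ln R$. Then there is $\xi^*\in[-1,1]^J$ with $e^{-\delta}\le D_j(\xi^*)\le e^\delta$ for all $j\in J$.*

*Proof.* Let $E_j(\xi)=\sum_t\pi^t_jZ^t_j(\pi^t)$, where $t$ ranges over the two generations that trade $j$. Consider the box given by $|\xi_j|\le3/4$ on $G_0$ and $|\xi_j|\le1$ elsewhere. By Brouwer's theorem, the map that projects $\xi+E(\xi)$ onto the box has a fixed point $\xi$. At this point $E_j>0$ only if $\xi_j$ is at its upper bound, and $E_j<0$ only if $\xi_j$ is at its lower bound. We show that $\xi^*=\xi$ works.

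Both anchors price the goods of $G_0$ in $[1,R]$, and $R\le e^{\delta L/4}$. Therefore, for every generation,
$$e^{-\delta\lambda_t}a^t\le\pi^t\le e^{\delta\lambda_t}a^t. \tag{3}$$

*Goods outside the seam.* Let $j\in J\setminus G_0$. Its two personal prices differ by a factor of at most $e^\delta$, so $E_j\le0$ implies $D_j\le e^\delta$. If $E_j>0$, then $\xi_j=1$, and the upper bound in (3) is tight at $j$ for both generations. By (D1) and (D2), neither demands more of $j$ than at its anchor. Both lie in the same block, whose anchor clears $j$, so $D_j\le1$. In either case $D_j\le e^\delta$. Symmetrically, $D_j\ge e^{-\delta}$.

*Goods of the seam.* For $j\in G_0$ we have $E_j=\pi^0_js_j(D_j-1)$, so it suffices to show $E_j=0$. First note that
$$\sum_t a^t_jZ^t_j(a^t)=0\quad\text{for every }j\in J. \tag{4}$$
Outside $G_0$ this is market clearing in one block. On $G_0$ each of the two terms vanishes, since each block has only one generation that trades $j$.

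Suppose $E_k>0$ for some $k\in G_0$. Then $\xi_k=3/4$. A good $j$ with $\pi^0_j<\pi^0_k$ either lies in $G_1$, or lies in $G_0$ and is below its upper bound. In both cases $D_j\le2$. So (D3) gives $\pi^0_\ell\ge\pi^0_k/R$ for all $\ell\in G_0$, which implies $\xi_\ell\ge1/2$. Every good of the seam is thus priced above both anchors.

Let $S=\{j\in J:\xi_j>0\}$, which contains $G_0$. Each $\pi^t$ is at least $a^t$ on $S$ and at most $a^t$ outside $S$. Summing Lemma 3 over the generations and using (4) gives $\sum_{j\in S}E_j\le0$. But no good of $S$ is at its lower bound. So all terms are non-negative and $E_k>0$, a contradiction.

Hence $D_j\le2$ for all $j$, and by (D3) the prices of $G_0$ differ by a factor of at most $R$. Suppose $E_k<0$ for some $k\in G_0$. Then $\xi_k=-3/4$, and so $\xi_\ell\le-1/2$ on $G_0$. Take $S=\{j\in J:\xi_j<0\}$ and apply Lemma 3 with the two price vectors exchanged. This gives $\sum_{j\in S}E_j\ge0$, although all terms are non-positive and $E_k<0$. ∎

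#### 2.2.4 Bounding the Number of Price Increases

**Lemma 5.** *The loop of Algorithm 1 stops after at most $8N|J|$ increases. At that point $|\xi_j|\le4$ and $e^{-4\delta}\le D_j(\xi)\le e^{4\delta}$ for all $j\in J$.*

*Proof.* We maintain two invariants.

- **(I1)** Every good that has been increased satisfies $D_j(\xi)\ge e^{\delta(\xi_j-1)}$.
- **(I2)** $\xi_j\le4$ for all $j$.

First, (I1) implies (I2). Let $j$ maximize $\xi_j-\xi^*_j$. If $j$ has been increased, then (2) gives $e^{\delta(\xi_j-1)}\le D_j(\xi^*)\le e^\delta$, so $\xi_j\le2$. Otherwise $\xi_j=-4$. The maximum is therefore at most $3$, and (I2) follows.

Next, suppose that both invariants hold and $\xi_j$ is increased. The relative demand for other goods does not drop. Before the step, the personal prices of a generation differ by a factor of at most $Re^{8\delta L}\le2^{94r}$. A generation owns at most $2mW$ units in total. The step multiplies each personal price of $j$ by some $e^\gamma$ with $(\sigma+1)\gamma\le(\sigma+1)\delta L/N=\delta/2$. By Lemma 2, the new relative demand for $j$ is at least
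$$e^{\delta\xi_j-\delta/2}-4mW2^{94r}\tau\ \ge\ e^{\delta\xi_j-\delta/2}-\delta/8\ \ge\ e^{\delta\xi_j-3\delta/4},$$
where $\xi_j\ge-4$ is the old value. The first inequality uses $2^{6r}\ge1280mW$, and the second uses $e^{-5\delta}\ge1/2$. As $1/N\le1/4$, (I1) is preserved.

The bound on the number of increases follows from (I2). At termination, let $j$ minimize $\xi_j-\xi^*_j$. By (2),
$$e^{\delta\xi_j}\ge D_j(\xi)\ge D_j(\xi^*)\ge e^{-\delta},$$
so $\xi_j\ge-1$. The minimum is therefore at least $-2$, and all coordinates of $\xi$ are at least $-3$. So every good has been increased. The bounds on $D_j$ follow from (I1) and the stopping condition. ∎

### 2.3 Summary

**Theorem 6.** *For every linear market satisfying the assumptions of Section 1 and every $0<\varepsilon\le1$, Algorithm 1 computes an $\varepsilon$-equilibrium. Its report for $B_t$ depends only on the generations within distance $O(m\log(2UW)/\varepsilon)$ of $t$. It is computed in time polynomial in $n$, $m$, $\log(2UW)$ and $1/\varepsilon$.*

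*Proof.* A middle generation receives its anchor bundle from both sides, so the output is well defined. Condition a) holds by Lemma 5. At her personal prices an agent spends exactly her income, on goods within a factor $e^\delta$ of the best. The output prices are within a factor $e^{4\delta}$ of her personal prices. So b) and c) hold with the factor $e^{9\delta}\le1+\varepsilon$.

The report for $B_t$ uses only its own block and the adjacent ones, which lie within distance $4L+2$. Anchors take polynomial time, and Lemma 5 bounds the number of increases. Each personal price is an anchor price, or one, times a power of $1+\varepsilon/(20N)$ with an integral exponent of absolute value at most $4NL$. Since $\sigma$ is a polynomially bounded integer, all computations are exact on rationals of polynomial length. ∎

Exact equilibria exist as well. Normalize one price to one and let $\varepsilon\to0$. By Lemma 1, a subsequence of the outputs converges coordinatewise to an equilibrium with positive prices.

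In a stationary market, all blocks after the first are identical, and so are all seams after the first. Two seams therefore describe the whole output.

**Corollary 7.** *For a stationary market, a finite description of an $\varepsilon$-equilibrium for all dates can be computed in time polynomial in the input length and $1/\varepsilon$. From the third block on, its bundles and relative prices have period $2L+1$.*

Lemma 4 did not use linearity. This gives the following result, which concerns information only.

**Theorem 8.** *Let the generations have arbitrary $R$-regular demands, with $R\ge2$ and positive supplies, and let $0<\varepsilon\le1$. There is a rule with foresight $O(\log R/\varepsilon)$ that chooses prices $p$ and vectors $\pi^t$ with $\pi^t_j\approx p_j$, such that the bundles $d^t(\pi^t)$ satisfy a).*

*Proof.* Take $e^\delta=1+\varepsilon$ and $L=\lceil4\ln R/\delta\rceil$, and use $\xi^*$ from Lemma 4 at each seam. It remains to see that anchors exist. Apply the projection argument of Lemma 4 to the excess demand of a block, with all prices in $[1,R^{2L+2}]$. At the fixed point only goods of maximum price are overdemanded. By (D3), all prices then differ by a factor of at most $R^{2L+1}$. They cannot touch both ends of the interval, so all excess demands have the same weak sign. By (D1) they vanish. ∎

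## 3 A Lower Bound on the Foresight

The instance has two tracks that carry money backwards in time. A ladder of geometrically falling prices, as in $I_n$, makes each generation irreducible while passing almost no money to these tracks.

**Theorem 9.** *Let $m\ge4$, $0<\varepsilon\le1/100$ and $W\ge3/\varepsilon$. Every deterministic rule that always produces an $\varepsilon$-equilibrium has foresight at least $(m-3)\ln(W/5)/(13\varepsilon)-2$. This holds even for $U=1$ and $n=O(m)$.*

*Proof.* Let $k=m-3$ and $K=\lfloor W/2\rfloor-2\ge1/\varepsilon$. The goods of date $t$ are $f_t,g_t,g'_t,c_{1,t},\dots,c_{k,t}$. From now on we use the same symbol for a good and its price. An *arc $j\to\ell$ of weight $w$* is an agent who owns $w$ units of $j$ and likes only $\ell$. The *local arcs* of a date are:

- $g\to f$, $g'\to f$, the path $f\to c_1\to\dots\to c_k$, $c_k\to g$ and $c_k\to g'$, all of weight one;
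- $c_i\to f$ of weight $K$, for every $i$.

Generation $B_t$ consists of the local arcs of dates $t$ and $t+1$, and of the arcs $f_t\to f_{t+1}$, $g_{t+1}\to g_t$ and $g'_{t+1}\to g'_t$ of weight $K$. Generation $B_0$ also has a second copy of the local arcs of date $0$, and arcs $g_0\to f_0$ and $g'_0\to f_0$ of weight $K$. The supplies of $f,g,g'$ are $K+2$. The other supplies lie between $2K$ and $2K+4\le W$.

Let the rule fix the prices of date $0$ after seeing $B_0,\dots,B_{H-1}$. By symmetry assume $g_0\ge g'_0$. We now redirect the arc $g_{H+1}\to g_H$ of $B_H$ to $g'_H$. All generations remain irreducible.

Let $\kappa=(1+\varepsilon)^2$. The total value of a good is within a factor $\kappa$ of the total income of the arcs entering it. Hence $c_{i,t}\le(2/K)^if_t$, and so $2K\sum_ic_{i,t}\le5f_t$. Put $f_{-1}=g_0+g'_0$ and $A_t=\max(f_{t-1},g_t,g'_t)$. Then
$$(K+2)f_t\le\kappa\,(Kf_{t-1}+2g_t+2g'_t+5f_t),\qquad\text{so}\qquad f_t\le\kappa\,\frac{K+4}{K-4}\,A_t\le e^{11\varepsilon}A_t.$$
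For $t<H$ we also have $Kg_{t+1}\le\kappa(K+2)g_t$, and likewise for $g'$. Thus $A_{t+1}\le e^{11\varepsilon}A_t$ for $t<H$, and $f_t\le2g_0e^{11\varepsilon(t+1)}$ for $t\le H$.

Finally, $g_t\le\kappa\big(g_{t+1}+(2/K)^{k+1}f_t\big)$ for $t<H$. For $t=H$ the same holds without the term $g_{H+1}$. Therefore
$$g_0\le2g_0(2/K)^{k+1}\sum_{t=0}^He^{13\varepsilon(t+1)}\le g_0\,(2/K)^k\,e^{13\varepsilon(H+2)}.$$
The claim follows because $K/2\ge W/5$. ∎

## 4 Hard Instances for Stationary Markets

### 4.1 Relays

A *relay* consists of:

- a finite set $F$ of goods, with supplies $s_j$ and positive integral initial values $v_j$;
- finitely many *buyers*, each with a non-zero integral endowment and a non-empty set of liked goods, who together own at most $s_j-3$ units of each $j$;
- two distinct marked goods $h,h'\in F$, and an integer $M\ge1$.

We turn a relay into a stationary market with goods $F\cup\{z,z',b\}$ at each date, so that $m=|F|+3$. We write $j_t$ for good $j$ of date $t$ and for its price. Let
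$$P=\sum_{j\in F}\big((s_j-1)v_j-1\big),\qquad K=2\max\big(M+2,\max_js_j\big).$$
Generation $B_t$ has the following agents. All positive utilities are one unless stated otherwise.

- Each *buyer* owns her endowment at date $t$ and likes her goods at date $t+1$.
- One *reader* owns one unit of $h_t$ and $M$ units of $z_{t+1}$, and likes only $z_t$. A second reader does the same with $h'$ and $z'$.
- For each $j\ne b$, a *sponsor* owns one unit of $b_t$ and likes only $j_t$.
- The *banker* owns $P$ units of $b_{t+1}$, one unit of every other good of date $t+1$, and one unit each of $b_t,z_t,z'_t$. For $j\in F$ she owns enough of $j_t$ to bring the holdings of $B_t$ to $s_j-1$. Her utility is $2K$ for $b_t$, $K$ for $b_{t+1}$, and one for every other good of the two dates.

Generation $B_0$ also has, for each $j\in F$, a *founder* who owns $(s_j-1)v_j-1$ units of $b_0$ and likes only $j_0$.

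The banker owns and likes every good of her two dates, so each generation is irreducible. The supply of $b$ is always $P+m$. The supplies of $j\in F$ and of $z,z'$ are $s_j$ and $M+2$, except at date $0$, where they are $s_j-1$ and $1$.

**Lemma 10.** *Consider an $\varepsilon$-equilibrium with $0\le\varepsilon\le1/100$, scaled so that $b_0=1$. Let $\kappa=(1+\varepsilon)^2$ and $\theta=M/(M+2)$.*

1. *Bankers buy only the goods $b_t$.*
2. *$b_{t+1}\le\kappa(1+m/P)\,b_t$.*
3. *For $j\in F$, the price $j_0$ is within a factor $\kappa$ of $v_j$.*
4. *For $T\ge1$, the price $z_0$ is within a factor $\kappa^T$ of $\sum_{t<T}\theta^t(h_t+b_t)+\rho$, where $0\le\rho\le\theta^T(M+2)Rb_T$. The same holds for $z'$ and $h'$.*

*Proof.* For $j\ne b$, the sponsor forces $j_t\ge2b_t/(\kappa K)$. Both bankers alive at date $t$ have utility at least $K$ for $b_t$. As $(1+\varepsilon)\kappa<2$, they do not buy $j_t$.

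If the banker of $B_t$ buys $b_{t+1}$, then $b_{t+1}\le(1+\varepsilon)b_t/2$. Otherwise she buys only $b_t$, and $Pb_{t+1}\le\kappa(P+m)b_t$.

The good $j_0$ is bought only by its founder and its sponsor. They buy nothing else, and their incomes add up to $(s_j-1)v_j$.

Let $\zeta_t$ be the total value of the good $z_t$. It is bought only by a reader and a sponsor, so $\zeta_t$ is within a factor $\kappa$ of $h_t+b_t+\theta\zeta_{t+1}$. Iterate from $\zeta_0=z_0$, and use $z_T\le Rb_T$ from Lemma 1. ∎

Thus the prices of $F$ evolve forwards in time, and the readers carry a discounted sum of them back to date $0$.

### 4.2 High Precision Is PSPACE-Complete

A *cascade* is a set $F$ of Boolean variables $y_j(t)$ with given initial values. Each variable has a *rank* in $\{0,\dots,|F|\}$. For $t\ge1$, $y_j(t)$ is the OR of one or two *terms*, of the following kinds.

- A *plain* term is the AND of a non-empty set $C$ of lower-rank variables at time $t$.
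- A *delayed* term is the AND of $y_{\mathrm{pre}(j)}(t-1)$ and a possibly empty set $C$ of lower-rank variables at time $t$.

Each variable has at most one delayed term. The partial map $\mathrm{pre}$ is injective and preserves rank. There is exactly one variable $o$ of rank $0$, with $y_o(t)=y_o(t-1)=0$. The ranks will become scales of wealth, so that reading a price hardly disturbs it.

**Lemma 11.** *Given a quantified Boolean formula $\Phi$ with $k\ge1$ variables, one can construct in polynomial time a cascade with a variable $h\ne o$ with the following property. If $\Phi$ is false, then $y_h(t)=0$ for all $t$. If $\Phi$ is true, then $y_h(t)=1$ for all $t\ge2^k$.*

*Proof.* For each of the first $k$ primes $q$, take $q$ variables of rank one that pass a single $1$ around a cycle. Such clocks go back to [17]. They determine $\bar t$, the residue of $t$ modulo the product of these primes, and this product is at least $2^k$. Every polynomial-time predicate of $\bar t$ has a polynomial-size circuit on the clock variables. The circuit can be made monotone: push negations to the inputs, and replace a negated input by the OR of the other variables of its cycle. We rank gates in topological order.

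Write $\Phi=Q_kx_k\cdots Q_1x_1\,\varphi$. Let $V_0(t)$ be the value of $\varphi$ on the last $k$ binary digits of $\bar t$, with $x_1$ the least significant. For $Q_i=\exists$ and $Q_i=\forall$, respectively, let
$$V_i(t)=\big(V_i(t-1)\wedge[2^i\nmid\bar t\,]\big)\vee\big(V_{i-1}(t)\wedge[2^{i-1}\mid\bar t+1]\big),$$
$$V_i(t)=\big(V_i(t-1)\vee[2^i\mid\bar t\,]\big)\wedge\big(V_{i-1}(t)\vee[2^{i-1}\nmid\bar t+1]\big).$$
By distributivity and with auxiliary gates, each is the OR of one delayed and one plain term. At $\bar t=0$ the previous value is ignored, which also defines the initial values.

The variable $V_i$ is reset at the start of each aligned interval of length $2^i$. It combines the values of $V_{i-1}$ at the ends of the two halves of that interval. By induction on $i$, $V_k$ equals $\Phi$ whenever $\bar t=2^k-1$. Set $y_h(0)=0$ and
$$y_h(t)=y_h(t-1)\vee\big(V_k(t)\wedge[\bar t=2^k-1]\big).\qquad∎$$

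**Constructing the Relay:** Mark $h$ and $h'=o$. For a sufficiently large absolute integer constant $c$, set
$$M=100\cdot2^k,\qquad T=(cmM)^3,\qquad\varepsilon=T^{-2},\qquad s_j=\varepsilon^{-2(m-\mathrm{rank}(j))},\qquad v_j=1+y_j(0).$$
Each term of $j$ gets a buyer who likes $\{j\}\cup C$. For a plain term she owns $3s_j$ units of $o$. For a delayed term she owns $(1-\varepsilon)s_j$ units of $\mathrm{pre}(j)$. There are fewer than $2m$ buyers, and together they own at most $(1-\varepsilon+6m\varepsilon^2)s_j\le s_j-3$ units of $j$. All numbers have polynomial length.

We have $P\ge T^4$, $R=T^{O(m^2)}$ and $\theta^T\le e^{-T/M}$. So for large $c$, using Lemma 10, every $\varepsilon$-equilibrium satisfies
$$b_t\le2\ \ (t\le T),\qquad \kappa^T\le e^{0.01},\qquad 4\varepsilon m(T+1)\le0.01,\qquad 2\theta^T(M+2)R\le1. \tag{5}$$

**Lemma 12.** *In every $\varepsilon$-equilibrium with $b_0=1$, for all $j\in F$ and $t\le T$,*
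$$\left|\ln\frac{j_t}{1+y_j(t)}\right|\le4\varepsilon\,(mt+\mathrm{rank}(j)+1)\le0.01.$$

*Proof.* We use induction on $t$ and then on the rank. Lemma 10 covers $t=0$. For $t\ge1$, the number $\eta=4\varepsilon(mt+\mathrm{rank}(j))$ bounds the errors at date $t-1$ and the errors of lower rank at date $t$. Give a variable or a term the value $2$ if it is true and $1$ if it is false. Then the value of a term is the minimum over its variables, and $1+y_j(t)$ is the maximum over the terms of $j$.

*Lower bound.* Take a term of $j$ of value $\nu$. If its buyer buys some $\ell\in C$, then $j_t\ge\ell_t/(1+\varepsilon)\ge e^{-\eta-\varepsilon}\nu$. Otherwise she buys only $j_t$. Her income is at least $(1-\varepsilon)e^{-\eta}s_j\nu$, so $j_t\ge e^{-\eta-4\varepsilon}\nu$. In particular $j_t\ge0.99$.

*Upper bound.* If the buyer of a plain term of $j$ buys $j_t$, then $j_t\le(1+\varepsilon)\min_{\ell\in C}\ell_t$, and we are done. Otherwise $j_t$ is bought only by the buyer of its delayed term, by its sponsor, and by buyers of variables of higher rank. The last two kinds have total income at most
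$$2+2m\cdot4\varepsilon^2s_j\le\varepsilon s_j/2.$$
As $j_t\ge0.99$, the delayed term must exist and its buyer must buy $j_t$. Hence $j_t\le(1+\varepsilon)\ell_t$ for all $\ell$ in her set $C$. Moreover,
$$j_t\le\kappa\big((1-\varepsilon)\,\mathrm{pre}(j)_{t-1}+\varepsilon/2\big)\le\kappa\,\mathrm{pre}(j)_{t-1}.$$
So $j_t$ is at most $e^{\eta+2\varepsilon}$ times the value of her term. ∎

**Theorem 13.** *Given a stationary market and a rational $0<\varepsilon\le1$ in binary, the date-$0$ prices of some $\varepsilon$-equilibrium can be computed in polynomial space. For two given goods $z_0,z'_0$ of date $0$, it is PSPACE-hard to distinguish between the following cases:*

- *every $\varepsilon$-equilibrium has $z_0/z'_0\le1.1$;*
- *every $\varepsilon$-equilibrium has $z_0/z'_0\ge1.2$.*

*The same gap is therefore PSPACE-hard for exact equilibria.*

*Proof.* Deciding quantified Boolean formulas is PSPACE-complete [17]. In the market above, let
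$$\Sigma=\sum_{t<T}\theta^t\ge M/2\ge100,\qquad \Sigma_b=\sum_{t<T}\theta^tb_t\le2\Sigma,\qquad \Sigma_h=\sum_{t<T}\theta^ty_h(t).$$
By Lemmas 10 and 12 and by (5), $z'_0$ is within a factor $e^{0.03}$ of $\Sigma+\Sigma_b$. Likewise $z_0$ is within a factor $e^{0.03}$ of $\Sigma+\Sigma_b+\Sigma_h$. If $\Phi$ is false, then $\Sigma_h=0$ and the ratio is at most $e^{0.06}<1.1$. If $\Phi$ is true, then $\Sigma_h\ge\Sigma-2^k\ge0.98\Sigma$, and the ratio is at least $(1+0.98/3)e^{-0.06}>1.2$.

For the upper bound, take an exact equilibrium. Describe each date by its prices relative to its first good, and record the price ratio of the first goods of consecutive dates. These numbers lie in $[1/R,R]$, and all $x_{ij}$ lie in $[0,W]$. Round all of them down to multiples of $\varepsilon/(100nmR)$. This creates no new purchases. It changes each recorded price ratio by a relative amount of at most $\varepsilon/100$. Rounding the bundles changes each demand and each expenditure by a relative amount of at most $\varepsilon/50$. The result is an $\varepsilon$-equilibrium.

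The rounded prices and bundles of one generation form a *state* of polynomial length. Conditions a)–c), and agreement on the common date, involve only two consecutive states. So the $\varepsilon$-equilibria on this grid are the infinite walks from states of $B_0$ in an exponentially large digraph with a polynomial-time adjacency test. We enumerate the states of $B_0$ until we find one that reaches a cycle. By Savitch's theorem this takes polynomial space. ∎

### 4.3 Exact Prices Are Undecidable

**Theorem 14.** *From a two-counter machine and its input one can compute a stationary market with two goods $z_0,z'_0$ of date $0$ such that the following holds. If the machine halts, then $z_0>z'_0$ in every equilibrium. Otherwise $z_0=z'_0$ in every equilibrium. Hence comparing these two prices is undecidable.*

*Proof.* We first write the machine as a recurrence, in the spirit of [16]. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The halting instruction jumps to itself. Halting is undecidable for such machines [13].

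Let the vector $X^t$ contain, at step $t$, the two counters and an indicator $q_\ell$ for each instruction $\ell$. For each instruction $\ell$ that tests a counter $c$, let it also contain $e_\ell=(q_\ell-c)^+$. The two branches of $\ell$ have the indicators $e_\ell$ and $q_\ell-e_\ell$. So the next counters and instruction indicators are non-negative and are integral linear functions of $X^t$. The next $e_\ell$ are positive parts of such functions. Thus $X^{t+1}=(AX^t)^+$ for an integral matrix $A$.

For each coordinate $j$, the relay has two goods $j^+,j^-$ and two buyers.

- The first buyer likes only $j^+$. For every coordinate $k$, she owns $1+\max(A_{jk},0)$ units of $k^+$ and $1+\max(-A_{jk},0)$ units of $k^-$.
- The second buyer likes $j^+$ and $j^-$. She owns the same amounts with $k^+$ and $k^-$ exchanged.

All supplies equal a number $s$ that is large enough for the relay condition and for $P\ge m$. The initial values are $1+X^0_j$ for $j^+$ and $1$ for $j^-$. The marked goods $h$ and $h'$ are the plus and minus goods of the halting indicator, and $M=1$.

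Fix an equilibrium with $b_0=1$, and let $\Delta^t_j=j^+_t-j^-_t$. By Lemma 10, $\Delta^0=X^0$. Let $I^+$ and $I^-$ be the incomes of the two buyers of $j$ in $B_t$. Then $I^+-I^-=(A\Delta^t)_j$. Let $y\ge0$ be the amount that the second buyer spends on $j^+_{t+1}$. The two sponsors pay equal amounts and the bankers pay nothing, so
$$s\,\Delta^{t+1}_j=I^+-I^-+2y.$$
If $\Delta^{t+1}_j<0$, then $y=I^-$ and the right side is positive, which is impossible. If $\Delta^{t+1}_j>0$, then $y=0$. If $\Delta^{t+1}_j=0$, then $I^+\le I^-$. Hence $s\Delta^{t+1}=(A\Delta^t)^+$, and by induction $\Delta^t=X^t/s^t$.

By Lemma 10 we have $b_T\le2^T$, while $\theta=1/3$. The remainders in that lemma therefore tend to zero, and
$$z_0-z'_0=\sum_{t\ge0}(3s)^{-t}X^t_{\mathrm{halt}}.$$
This is positive if the machine halts and zero otherwise. ∎

## References

1. A. J. Auerbach and L. J. Kotlikoff. *Dynamic Fiscal Policy*. Cambridge University Press, 1987.
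2. Y. Balasko and K. Shell. The overlapping-generations model, I: The case of pure exchange without money. *J. Economic Theory* 23, 1980.
3. B. R. Chaudhury and K. Mehlhorn. Combinatorial algorithms for general linear Arrow-Debreu markets. arXiv:1810.01237, 2018.
4. X. Chen, D. Dai, Y. Du and S.-H. Teng. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. *FOCS*, 2009.
5. L. L. B. Dognini. Depth projections and the local nature of the Cass criterion. arXiv:2606.16758, 2026.
6. R. Duan and K. Mehlhorn. A combinatorial polynomial algorithm for the linear Arrow-Debreu market. *Information and Computation* 243, 2015.
7. D. Gale. The linear exchange model. *J. Mathematical Economics* 3, 1976.
8. R. Garg and S. Kapoor. Auction algorithms for market equilibrium. *Mathematics of Operations Research* 31, 2006.
9. J. Garg and L. A. Végh. A strongly polynomial algorithm for linear exchange markets. *STOC*, 2019. arXiv:1809.06266.
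10. K. Jain. A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities. *SIAM J. Computing* 37, 2007.
11. T. J. Kehoe, D. K. Levine, A. Mas-Colell and M. Woodford. Gross substitutability in large-square economies. *J. Economic Theory* 54, 1991.
12. F. Kubler and H. Polemarchakis. Stationary Markov equilibria for overlapping generations. *Economic Theory* 24, 2004.
13. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
14. J. B. Orlin. The complexity of dynamic languages and dynamic optimization problems. *STOC*, 1981.
15. P. A. Samuelson. An exact consumption-loan model of interest with or without the social contrivance of money. *J. Political Economy* 66, 1958.
16. H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Computer and System Sciences* 50, 1995.
17. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
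18. C. A. Wilson. Equilibrium in dynamic models with an infinity of agents. *J. Economic Theory* 24, 1981.
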